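\documentclass[journal]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,cite}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\DeclareMathOperator{\Med}{Med}

\begin{document}
\title{A Short Proof of the Consensus Theorem for Weighted Median Opinion Dynamics with Higher-Order Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In weighted median opinion dynamics on a simplicial complex, each agent combines its bias with a median of its neighbors' opinions and a median of group opinions. Chen et al.\ proved that all opinions converge to a common bias of the opinionated agents, provided that no cohesive set is wholly unopinionated and that wholly opinionated groups carry more than half of every agent's environmental weight. Their proof uses six lemmas and two inductions. This work proves the same theorem in a few lines from the definition of a median, by examining the agents whose distance from the bias has the largest upper limit. The proof allows ties between medians to be broken arbitrarily. When ties are resolved toward the agent's own opinion, the argument also gives a necessary and sufficient condition for consensus in systems with a common bias and at least one opinionated agent. Under the same tie rule, fully opinionated systems are shown to converge exponentially for all environmental sensitivities in $[0,1]$.
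\end{abstract}

\begin{IEEEkeywords}
Opinion dynamics, weighted median, higher-order interaction, cohesive set, maximum principle.
\end{IEEEkeywords}

\section{Introduction}
Opinion dynamics asks how local rules of influence lead a population to agreement or to lasting disagreement. In the DeGroot model \cite{degroot}, agents repeatedly average the opinions around them. The Friedkin--Johnsen model \cite{fj} adds a persistent attachment to a private bias.

Mei et al.\ replaced the average by a weighted median \cite{mei22} and analyzed the asynchronous dynamics \cite{mei24} through cohesive sets, a notion that goes back to Morris \cite{morris}. Han et al.\ proved that the median map is non-expansive \cite{han}. Zhang et al.\ studied synchronous updates with biases \cite{zhang}. They showed that opinionated agents with a common bias bring about consensus exactly when no cohesive set is wholly unopinionated.

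Chen et al.\ added the influence of groups, represented by simplices \cite{chen}. Their consensus theorem \cite[Thm.~III.1]{chen} is the subject of this work. Its proof follows the scheme of \cite{zhang}, which is the closest earlier argument. One first shows that the extreme opinions are eventually monotone, with cases according to the position of the bias. An induction over the unopinionated agents then bounds their opinions by those of the opinionated agents over a time window. A second induction, over windows, shrinks these bounds.

These steps can be avoided by passing to the limit first. Assign to each agent the upper limit of its distance from the bias, and consider the agents for which this number is largest. If the number is positive, these agents are all unopinionated, so they do not form a cohesive set. Both medians of one of them are then controlled by agents that end up closer to the bias, which is a contradiction.

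Inspecting the set where a maximum is attained is the usual proof of the discrete maximum principle, and taking upper limits in a recursion is a standard device. In median models, level sets of \emph{equilibria} were related to cohesive sets in \cite{mei24,han}. Cheng and Mei \cite{cheng} did the same for a mixture of averaging and median agents with inertia, proving convergence separately by Krasnosel'skii--Mann iteration. Here the principle is applied to the upper limits along a trajectory, so that no separate convergence argument is needed.

The contributions are as follows: 1) the consensus theorem of \cite{chen} is proved under its original hypotheses, for arbitrary tie-breaking, without appeal to any earlier result; 2) for a common bias, at least one opinionated agent, and ties resolved toward the agent's own opinion, the same argument gives a necessary and sufficient condition for consensus, as asked for in \cite[Sec.~V]{chen}; 3) under that tie rule, the companion theorem on fully opinionated agents \cite[Thm.~III.2]{chen} is proved without its inequality between anchoring and sensitivity.

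Section~\ref{s:not} fixes notation. Sections~\ref{s:model} and~\ref{s:rule} recall the model, Section~\ref{s:part} contains the main proof, and Section~\ref{s:full} treats fully opinionated agents. Section~\ref{s:ex} gives two examples and Section~\ref{s:con} concludes. The lemmas and the two supplementary propositions are proved in the Appendix.

\section{Notation}\label{s:not}
1. Vectors and Weights: We write $\|\bm z\|_\infty=\max_j|z_j|$, and $\bm 1$ is the all-ones vector. A weight vector $\bm w$ has nonnegative entries with sum one. The weight of an index set $S$ is $w(S)=\sum_{j\in S}w_j$. For row $i$ of a row-stochastic matrix $\bm W$ or $\bm M$, the corresponding sums are $w_i(S)$ and $m_i(S)$.

2. Weighted Median: We use the definition in \cite{chen}.

\begin{definition}[Weighted Median]\label{d:med}
A real number $c$ is a weighted median of $\bm z$ with weights $\bm w$ if
\[
w(\{j:z_j<c\})\le\tfrac12\quad\text{and}\quad w(\{j:z_j>c\})\le\tfrac12 .
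\]
\end{definition}

\section{Weighted Median Opinion Dynamics with Environmental Influence}
We recall the model of \cite{chen} and then treat partially and fully opinionated populations in turn.

\subsection{Model Setup}\label{s:model}
The agents $V=\{1,\dots,n\}$ are the vertices of a simplicial complex with simplices $\delta_1,\dots,\delta_l$, called environments. Agent $i$ holds the opinion $x_i(t)\in\mathbb R$ at time $t=0,1,\dots$. The environments hold the opinions
\[
\bm y(t)=\bm A\bm x(t),
\]
where $\bm A\in\mathbb R^{l\times n}$ is row-stochastic and $a_{kj}>0$ exactly when $j\in\delta_k$. Thus $y_k(t)$ is a weighted average over the members of $\delta_k$. The rows of two further row-stochastic matrices, $\bm W\in\mathbb R^{n\times n}$ and $\bm M\in\mathbb R^{n\times l}$, list the weights that each agent gives to the agents and to the environments.

\subsection{Opinion Updating Rule}\label{s:rule}
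Agent $i$ has a bias $u_i\in\mathbb R$, an anchoring coefficient $\lambda_i\in[0,1]$ and an environmental sensitivity $\gamma_i\in[0,1]$. All agents update simultaneously by
\begin{equation}\label{e:sys}
x_i(t+1)=\lambda_iu_i+(1-\lambda_i)E_i(\bm x(t)),
\end{equation}
where
\[
E_i(\bm x)=(1-\gamma_i)\Med_i(\bm x;\bm W)+\gamma_i\Med_i(\bm A\bm x;\bm M).
\]
The two medians of agent $i$ are taken with the weights in row $i$ of $\bm W$ and of $\bm M$, respectively.

A median need not be unique. In \cite{chen}, the first median is chosen nearest to $x_i(t)$, and no separate rule is stated for the second. We speak of the \emph{nearest-median rule} when both are chosen nearest to $x_i(t)$. Statements that do not mention this rule hold for every choice of medians at every step.

\subsection{Analyzing Partially Opinionated Agents}\label{s:part}
Let $V_1=\{i:\lambda_i>0\}$ be the set of opinionated agents and $V_2=V\setminus V_1$ the set of unopinionated agents. Throughout this subsection, all biases are equal to one number $u$. The system achieves \emph{asymptotic consensus} if, from every initial state, all opinions converge to a common limit.

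\begin{definition}[Cohesive Agent Set]
A nonempty set $P\subseteq V$ is cohesive if $w_i(P)\ge\frac12$ for every $i\in P$.
\end{definition}

\begin{definition}[Weak Cohesive Group Set]
A set $Q\subseteq\{1,\dots,l\}$ of environments is a weak cohesive group set if $m_i(Q)>\frac12$ for every $i\in V$.
\end{definition}

The proof uses a single property of medians, which is immediate from Definition~\ref{d:med}.

\begin{lemma}\label{l:maj}
If the entries of $\bm z$ that lie in $[-r,r]$ have total weight greater than $\frac12$, then every weighted median of $\bm z$ lies in $[-r,r]$.
\end{lemma}

The main theorem is \cite[Thm.~III.1]{chen}.

\begin{theorem}\label{t:main}
Consider system \eqref{e:sys} with common bias $u$, and suppose that

(H1) no cohesive agent set is contained in $V_2$;

(H2) there is a weak cohesive group set $Q^*$ with $\delta_k\subseteq V_1$ for all $k\in Q^*$.

\noindent Then $x_i(t)\to u$ for every $i\in V$ and every $\bm x(0)\in\mathbb R^n$.
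\end{theorem}

\begin{proof}
Averages and medians commute with translations, so we may assume $u=0$. By Lemma~\ref{l:maj}, both medians of any agent have absolute value at most $\|\bm x(t)\|_\infty$. Hence
\begin{equation}\label{e:step}
|x_i(t+1)|\le(1-\lambda_i)\|\bm x(t)\|_\infty ,
\end{equation}
and the trajectory is bounded. Put
\[
L_i=\limsup_{t\to\infty}|x_i(t)|,\quad L=\max_{i\in V}L_i,\quad P=\{i:L_i=L\},
\]
and suppose that $L>0$. Since $V$ is finite, the upper limit of $\|\bm x(t)\|_\infty$ is $L$. So \eqref{e:step} gives $L_i\le(1-\lambda_i)L$, and therefore $P\subseteq V_2$.

By (H1), some $i\in P$ has $w_i(V\setminus P)>\frac12$. Choose $r$ with $\max_{j\notin P}L_j<r<L$. For all large $t$, every agent outside $P$ has its opinion in $[-r,r]$. So does every environment in $Q^*$, because its members lie outside $P$. By Lemma~\ref{l:maj}, both medians of agent $i$ then lie in $[-r,r]$, and so does $x_i(t+1)$. Thus $L_i\le r<L$, contrary to $i\in P$. Hence $L=0$.
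\end{proof}

This completes the proof of the consensus theorem. The rest of the subsection records two supplements.

The theorem asserts no rate, but the proofs in \cite{zhang,chen} produce a geometric estimate along the way. Such an estimate is recovered by repeating the last paragraph above, removing one agent at a time as those papers do.

\begin{proposition}\label{p:rate}
Under the hypotheses of Theorem~\ref{t:main}, let $\rho=1-\min_{i\in V_1}\lambda_i$ and $n_2=|V_2|$. For all integers $K\ge1$ and $t\ge K(n_2+1)$,
\[
\|\bm x(t)-u\bm 1\|_\infty\le\rho^{K}\|\bm x(0)-u\bm 1\|_\infty .
\]
\end{proposition}

Next, the contradiction in the proof needs only one of the two medians to stay in $[-r,r]$, as long as its coefficient is positive. This suggests the following notion, a relative of the cohesive influential clusters of \cite{chen} and the type-dependent cohesive sets of \cite{cheng}.

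\begin{definition}[Self-Sustaining Set]
For $P\subseteq V$, let $Q(P)=\{k:\delta_k\subseteq P\}$. A nonempty set $P$ is self-sustaining if every $i\in P$ satisfies both of the following:

(a) $\gamma_i=1$ or $w_i(P)\ge\frac12$;

(b) $\gamma_i=0$ or $m_i(Q(P))\ge\frac12$.
\end{definition}

\begin{proposition}\label{p:iff}
Consider system \eqref{e:sys} with common bias $u$ and $V_1\ne\emptyset$.

(i) If $V_2$ contains no self-sustaining set, then $\bm x(t)\to u\bm 1$ from every initial state.

(ii) If $V_2$ contains a self-sustaining set and the nearest-median rule is used, then consensus fails from some initial state.
\end{proposition}

When all $\gamma_i$ vanish, this is the criterion of \cite[Thm.~4.1]{zhang}. Under (H2), every $P\subseteq V_2$ has $m_i(Q(P))<\frac12$ for all $i$. Part (i) therefore shows that (H1) can be dropped from Theorem~\ref{t:main} if $\gamma_i>0$ for all $i\in V_2$.

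\subsection{Analyzing Fully Opinionated Agents}\label{s:full}
Now let the biases be arbitrary, and suppose that $\lambda_{\min}=\min_{i\in V}\lambda_i>0$. We keep the contraction argument of \cite{zhang,chen}, but estimate each coordinate separately. The next lemma is a one-row form of \cite[Thm.~8]{han}, so it applies to rectangular weight matrices as well.

\begin{lemma}\label{l:lip}
Fix a weight vector. For every $\bm z$ and every $s\in\mathbb R$, there is a unique weighted median $\mu(\bm z,s)$ of $\bm z$ nearest to $s$, and
\[
|\mu(\bm z,s)-\mu(\bm z',s')|\le\max\{\|\bm z-\bm z'\|_\infty,\,|s-s'|\}.
\]
\end{lemma}

\begin{theorem}\label{t:full}
Consider system \eqref{e:sys} with $\lambda_{\min}>0$ and the nearest-median rule.

(i) There is a unique equilibrium $\bm x^*$, and for all $\bm x(0)$ and $t\ge1$,
\[
\|\bm x(t)-\bm x^*\|_\infty\le(1-\lambda_{\min})^t\|\bm x(0)-\bm x^*\|_\infty .
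\]

(ii) Asymptotic consensus is achieved if and only if all biases are equal, and their common value is then the limit.
\end{theorem}

\begin{proof}
Write \eqref{e:sys} as $\bm x(t+1)=F(\bm x(t))$. Since $\bm A$ is row-stochastic, Lemma~\ref{l:lip} shows that both medians of agent $i$ are $1$-Lipschitz functions of $\bm x$ in the norm $\|\cdot\|_\infty$. So is their convex combination $E_i$. Hence $F$ is a contraction with factor $1-\lambda_{\min}$, and Banach's fixed-point theorem gives (i). By (i), consensus at $c$ occurs exactly when $c\bm 1$ is a fixed point. As $F_i(c\bm 1)=c+\lambda_i(u_i-c)$, this means that $u_i=c$ for all $i$.
\end{proof}

The proof is unchanged if environmental ties are instead resolved toward a fixed coordinate of $\bm A\bm x$ or toward a constant. In \cite[Thm.~III.2]{chen}, part (i) assumes $(1-\lambda_{\min})\gamma_{\max}<\lambda_{\min}$, where $\gamma_{\max}=\max_i\gamma_i$, and has the factor $(1-\lambda_{\min})(1+\gamma_{\max})$. The exponent printed in that statement is $t+1$, while its proof gives $t$. A single agent with $\lambda_1=\frac12$ and $\gamma_1=0$ shows that $t$ is the correct one.

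\section{Examples}\label{s:ex}
Both systems below can be solved exactly.

\subsection{A System with a Common Bias}
Take two agents with $\lambda_1=1$, $\lambda_2=0$, $u=0$ and $w_{22}=\frac23$. Let both put all their environmental weight on the simplex $\{1,2\}$, whose opinion is $(x_1+x_2)/2$. Then (H1) and (H2) both fail. For $t\ge1$ we have $x_1(t)=0$ and
\[
x_2(t+1)=(1-\gamma_2/2)\,x_2(t).
\]
Consensus is thus achieved exactly when $\gamma_2>0$. This agrees with Proposition~\ref{p:iff}, since $\{2\}$ is self-sustaining exactly when $\gamma_2=0$.

\subsection{A System with Different Biases}
Convergence of partially opinionated systems with different biases is left open in \cite[Sec.~V]{chen}. It can fail even under (H1) and (H2). Take four agents with $\lambda_1=\lambda_2=1$, $\lambda_3=\lambda_4=0$, $u_1=0$, $u_2=1$ and
\[
\bm W=\frac13\begin{pmatrix}3&0&0&0\\0&3&0&0\\1&1&0&1\\1&1&1&0\end{pmatrix}.
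\]
Let agent $i$ give weight $w_{ij}$ to the simplex $\{j\}$ and no weight to larger simplices. Then (H1) holds, and so does (H2), with $Q^*$ consisting of $\{1\}$ and $\{2\}$. The two medians of each agent are unique and equal. For any sensitivities, the trajectory from $(0,1,0,1)^\top$ alternates between this state and $(0,1,1,0)^\top$.

\section{Conclusion}\label{s:con}
The consensus theorem of \cite{chen} follows from a maximum principle for the upper limits of the distances to the common bias. Under the nearest-median rule, and with at least one opinionated agent, the same argument identifies self-sustaining sets of unopinionated agents as the only obstruction to consensus at that bias. With different biases, periodic trajectories can occur, and this work does not determine which partially opinionated systems then converge.

\section*{Appendix}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{l:maj}}
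A number $c>r$ has more than half of the weight strictly below it, and a number $c<-r$ has more than half strictly above it. Neither is a weighted median. \hfill$\square$

\subsection{Proof of Proposition~\ref{p:rate}}
Assume $u=0$ and put $r=\rho\|\bm x(0)\|_\infty$. For $s\ge1$, let $P_s$ be the set of agents $j$ with $|x_j(t)|>r$ for some $t\ge s$. Clearly $P_{s+1}\subseteq P_s$. By \eqref{e:step}, the norm $\|\bm x(t)\|_\infty$ is non-increasing and $P_1\subseteq V_2$.

If $P_s\ne\emptyset$, then (H1) gives an $i\in P_s$ with $w_i(V\setminus P_s)>\frac12$. For $t\ge s$, the agents outside $P_s$ and the environments in $Q^*$ have opinions in $[-r,r]$. Lemma~\ref{l:maj} gives $|x_i(t+1)|\le r$ for these $t$, so $i\notin P_{s+1}$. Hence $P_{n_2+1}=\emptyset$, which is the case $K=1$. Restarting the trajectory at multiples of $n_2+1$ gives the general case. \hfill$\square$

\subsection{Proof of Proposition~\ref{p:iff}}
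Assume $u=0$.

(i) Define $L_i$, $L$ and $P$ as in the proof of Theorem~\ref{t:main}, and suppose that $L>0$. The first paragraph of that proof uses neither (H1) nor (H2), so $P\subseteq V_2$. An environment $k\notin Q(P)$ has a member outside $P$, whence
\[
\limsup_{t\to\infty}|y_k(t)|\le\sum_j a_{kj}L_j<L .
\]
There is therefore an $r\in(0,L)$ such that, for large $t$, all agents outside $P$ and all environments outside $Q(P)$ have opinions in $[-r,r]$.

As $P$ is not self-sustaining, some $i\in P$ violates (a) or (b). By Lemma~\ref{l:maj}, the corresponding median of $i$ lies in $[-r,r]$ for large $t$, and its coefficient $\theta$ in $E_i$ is positive. The other median has absolute value at most $\|\bm x(t)\|_\infty$. Thus $L_i\le\theta r+(1-\theta)L<L$, a contradiction.

(ii) Let $P\subseteq V_2$ be self-sustaining. Start with opinion $1$ on $P$ and $0$ elsewhere. By \eqref{e:step}, no agent or environment ever has an opinion above $1$. Suppose that all agents of $P$ hold opinion $1$ at time $t$. Then so do all environments in $Q(P)$. Let $i\in P$. If $\gamma_i<1$, condition (a) shows that $1$ is a weighted median of $\bm x(t)$ for agent $i$. If $\gamma_i>0$, condition (b) shows the same for $\bm y(t)$. In each case this median equals $x_i(t)$ and is therefore selected. So $x_i(t+1)=1$, and the agents of $P$ stay at $1$ forever. On the other hand, \eqref{e:step} gives $x_j(t)\le1-\lambda_j<1$ for $j\in V_1$ and $t\ge1$. The opinions have no common limit. \hfill$\square$

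\subsection{Proof of Lemma~\ref{l:lip}}
We use the classical max--min description of a median. With $S$ ranging over the index sets of weight at least $\frac12$, put
\[
\alpha(\bm z)=\min_S\max_{j\in S}z_j,\qquad \beta(\bm z)=\max_S\min_{j\in S}z_j .
\]
A number $c$ is a weighted median exactly when both $\{j:z_j\le c\}$ and $\{j:z_j\ge c\}$ have weight at least $\frac12$. The first condition says that $c\ge\alpha(\bm z)$, and the second that $c\le\beta(\bm z)$. By the definition of $\alpha$, the set $\{j:z_j<\alpha(\bm z)\}$ has weight less than $\frac12$, so $c=\alpha(\bm z)$ meets both conditions. The medians thus form the nonempty interval $[\alpha(\bm z),\beta(\bm z)]$, and, as in \cite[Eq.~(5)]{cheng},
\[
\mu(\bm z,s)=\max\{\alpha(\bm z),\min\{s,\beta(\bm z)\}\}.
\]
This function is built from the coordinates of $(\bm z,s)$ by finite maxima and minima, which preserve the $1$-Lipschitz property. \hfill$\square$

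\end{document}
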